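# Sharing Exploration with a Dishonest Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

Many users can share the cost of exploring one environment, but existing guarantees for reinforcement learning with untrusted users require most of them to be honest. We remove this requirement. Suppose that a fraction $\gamma\in[1/(SA),1/2]$ of the users face the same Markov decision process (MDP), with $S$ states in total, $A$ actions and horizon $H$, while the others behave arbitrarily. With polynomially many users and small $\epsilon$,
$$\tilde\Theta\left(\frac{\min\{A^H,\ \min(S,\sqrt{SA})+1/\gamma\}}{\epsilon^2}\right)$$
episodes per user are necessary and sufficient to give each of the former an $\epsilon$-optimal policy. The honest fraction therefore enters only additively, and no separation assumption is needed. For MDPs of rank $d$ over arbitrarily large state spaces the numerator becomes $A\sqrt d+1/\gamma$, up to a factor of $H$, with a number of users that is polynomial for each fixed $\gamma$.

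## 1 Introduction

### 1.1 Motivation

Consider a bandit with $A$ arms and a large population of users. A lone user needs about $A/\epsilon^2$ trials to find an $\epsilon$-optimal arm. If each arm is given to its own random group, every user needs only about $1/\epsilon^2$ trials, and medians protect the estimates from a dishonest minority. Once half of the users are dishonest, they can act as honest users of a second bandit, and nothing reveals which bandit is real.

This rules out announcing one good arm to everybody. However, each user needs only a decision that is good for itself, and it can trust its own trials. The population is still useful if it can reduce the possibilities to a short list.

The minority case arises even without malice. The customers of a recommender system, or the robots in a fleet, may fall into many types. From the viewpoint of any one type, most reports are misleading.

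Awerbuch and Kleinberg [AK08] showed that an honest minority can share exploration in multi-armed bandits. To apply such a result to an MDP one would treat each policy as an arm, which calls for exponentially many users. Brunskill and Li [BL13] studied users drawn from a few MDPs. Their method assumes that the MDPs are separated, and it explores the MDP of each early user in full.

Kwon, Efroni, Caramanis and Mannor [KECM22] considered contextual bandits with a fraction $\alpha<1/3$ of adversarial users. They showed that $\tilde O(\min(S,A)\alpha/\epsilon^2)$ interactions per user suffice, and that the factor $\min(S,A)$ is essentially necessary with polynomially many users. They posed the extension to MDPs as an open direction. Chen, Zhang, Zhang, Wang and Zhu [CZZWZ23] bounded the regret in MDPs with $S_0$ states per step, again for $\alpha<1/3$. Their bound corresponds to $\tilde O(\alpha^2H^4S_0^2A/\epsilon^2)$ episodes per user, which for constant $\alpha$ exceeds the cost of learning alone.

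These results leave open whether an honest minority can share the exploration of an MDP at all. If it can, how much must each user explore, and how does this grow as the minority shrinks? Does the saving survive in very large state spaces?

### 1.2 Summary of techniques and contributions

We determine the per-user cost for tabular MDPs up to logarithmic factors, and for low-rank MDPs up to a further factor of $H$.

The algorithm rests on the pigeonhole principle. Suppose that an experiment on one user can tell apart $k\ge4/\gamma$ candidate models. Run it on many users. The candidate named least often is not the honest users' model, whatever the others report.

There are exponentially many candidates, so each experiment must eliminate a noticeable fraction of them. Separating even two large sets of candidates can take $K/\epsilon^2$ episodes, where $K=\min(S,\sqrt{SA})$. Running $k$ such tests in a row would cost $kK/\epsilon^2$. Nesting $\log k$ of them would need quasi-polynomially many users.

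Our main technical result avoids both losses. We first play policies that separate the candidates on average, for as long as any exist. If this process stalls, the candidates are rare deviations from one median MDP. A chaining argument then finds a policy that separates $q$ of these deviations in only $\tilde O(q/\epsilon^2)$ episodes, for some $q\le2K$. Combining such policies gives the additive bound.

Section 2 states the results and Section 3 fixes notation. Section 4 proves four lemmas on Hellinger distances. Section 5 gives the elimination framework, which Sections 6 and 7 apply to tabular and low-rank MDPs. The lower bounds are proved in the appendix.

### 1.3 General related work

For passively collected data, dishonest majorities are studied in list-decodable learning [CSV17], and untrusted users with several samples each are studied in [QV18, JO20]. As in [JO20], we require the honest users' data to be typical for a whole family of tests, so that tests may be selected after the adversary has answered.

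Recent work on robust federated reinforcement learning, such as [MM26], keeps the honest majority. Our notion of splitting a set of models is related to the splitting index of active learning [Das05].

## 2 Results

An MDP has $S$ states, arranged in $H$ known layers, and $A\ge2$ actions. An episode starts at a random state of the first layer. Each action either leads to a random state of the next layer or ends the episode with a *win* or a *loss*. The value of a policy is its probability of winning. Policies may be randomized and may depend on the episode so far.

This covers the usual model with $S_0$ states per step and rewards in $[0,1]$. Cut each episode at a uniformly random step, and declare a win with probability equal to that step's reward. Then $S=HS_0$ and all values are divided by $H$.

There are $m$ users. The episodes of an honest user are generated by that user's MDP. The honest users who share an MDP form a *community* if there are at least $\gamma m$ of them. Communities are unknown and are fixed before the interaction. All other users may report arbitrary trajectories, collude, and know the MDPs, the algorithm and the entire past.

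The learner knows $\gamma$. It adaptively chooses which user plays next and which actions are taken, with at most $n$ episodes for any one user. At the end it assigns a policy to every user. Thus $n$ measures the burden on a user. Unlike in the synchronous protocols of [KECM22, CZZWZ23], it does not measure elapsed time.

### 2.1 Tabular MDPs

Let
$$K=\min(S,\sqrt{SA}),\qquad \kappa=\min\{A^H,\ K+1/\gamma\}.$$

**Theorem 1.** For any $\gamma,\epsilon,\delta\in(0,1)$ and $m\ge\mathrm{poly}(S,A,1/\gamma,\log\frac2{\epsilon\delta})$, there is a learner with
$$n=O\left(\frac{\kappa}{\epsilon^2}\log^3(SA)\log\frac m\delta\right)$$
that, with probability at least $1-\delta$, gives every member of every community an $\epsilon$-optimal policy for its MDP.

The matching lower bound holds for every way of scheduling the users.

**Theorem 2.** There is a constant $c>0$ with the following property. Let $1/(SA)\le\gamma\le1/2$, $\ell=\lceil10\ln(3mSA)\rceil$ and $\epsilon\le c/\ell^2$. For every learner with $n\le c\kappa/(\ell^2\epsilon^2)$, there is an instance with at most $S$ states and $H$ layers in which some community member's policy fails to be $\epsilon$-optimal with probability above $1/4$.

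Up to logarithms, a community forming a $1/K$ fraction of the population therefore pays no more than one forming half of it. For two actions and long horizons the cost is $\tilde\Theta((\sqrt S+1/\gamma)/\epsilon^2)$. For contextual bandits, where $H=1$, it is $\tilde\Theta(\min\{A,S+1/\gamma\}/\epsilon^2)$.

Theorem 1 also applies to multi-task learning. If the users are divided equally among $j$ unknown MDPs, separated or not, each user needs $\tilde O((K+j)/\epsilon^2)$ episodes.

### 2.2 Low-rank MDPs

An MDP has *rank $d$* if each matrix of transition probabilities from the state-action pairs of one layer to the states of the next has rank at most $d$. The number of states is finite but arbitrary. The learner knows a finite class $\mathcal M$ of rank-$d$ MDPs that contains the communities' MDPs. The members of $\mathcal M$ need not share features.

**Theorem 3.**

(a) For $m\ge\left(\frac{AHd}{\gamma\epsilon}\right)^{O(\log(2/\gamma))}\log^2\frac{2|\mathcal M|}{\delta}$, the guarantee of Theorem 1 can be achieved with
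$$n=O\left(\frac{AH\sqrt d\,\log^2(2/\gamma)+\gamma^{-1}\log(m/\delta)}{\epsilon^2}\right).$$

(b) Let $1/d\le\gamma\le1/2$, $H\ge2+\log_Ad$, $\ell=\lceil10\ln(3mdA)\rceil$ and $\epsilon\le c/\ell^2$. There is a class with $\log|\mathcal M|\le\mathrm{poly}(d,A,\ell)$ on which every learner with $n\le c(A\sqrt d+1/\gamma)/(\ell^2\epsilon^2)$ fails as in Theorem 2.

These results are statistical. Our learners are not computationally efficient, and we have not optimized the number of users.

## 3 Preliminaries

For distributions $p,q$, the affinity is $\mathrm{aff}(p,q)=\sum\sqrt{pq}$. The Hellinger metric $h$ is given by
$$h^2(p,q)=1-\mathrm{aff}(p,q)=\tfrac12\sum(\sqrt p-\sqrt q)^2 .$$
Affinities multiply over independent samples, and $\|p-q\|_{TV}\le\sqrt2\,h(p,q)$. For $0\le f\le1$, the triangle inequality in $\ell_2$ gives
$$\sqrt{E_pf}\le\sqrt{E_qf}+\sqrt2\,h(p,q).\tag{1}$$

We treat the start of an episode as an extra state-action pair $z_0$, so there are $D=SA+1$ *pairs*. An MDP, or *model*, $P$ assigns a distribution $P_z$ of outcomes to each pair $z$. Under a policy $\pi$, the trajectory $\tau$ has law $P^\pi$, with expectation $E_P^\pi$. We write $z\in\tau$ if $\tau$ visits $z$. Define
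$$h_\pi(P,Q)=h(P^\pi,Q^\pi),\qquad\Delta(P,Q)=\max_\pi\|P^\pi-Q^\pi\|_{TV},$$
$$x_{PQ}(z)=h^2(P_z,Q_z),\qquad X_{PQ}=\sum_{z\in\tau}x_{PQ}(z).$$
An *$\epsilon$-ball* is a closed $\Delta$-ball of radius $\epsilon$ around any model. We write $a\wedge b$ for $\min(a,b)$.

An *experiment* $\mathcal E$ of length $n$ is an adaptive rule for playing at most $n$ episodes with one user. Its transcript has law $P^{\mathcal E}$. Models $P_1,\dots,P_k$ are *distinguishable* by $\mathcal E$ if there are disjoint sets $C_1,\dots,C_k$ of transcripts with $P_i^{\mathcal E}(C_i)\ge3/4$ for all $i$. A sufficient condition is
$$\sum_{j\ne i}\mathrm{aff}(P_i^{\mathcal E},P_j^{\mathcal E})\le\tfrac14\quad\text{for all }i.\tag{2}$$
To see this, let $C_i$ be the set where $P_i^{\mathcal E}$ is strictly the largest, and use $p(p\le q)\le\mathrm{aff}(p,q)$.

Throughout, $k$ is the power of two in $[4/\gamma,8/\gamma)$.

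## 4 Hellinger geometry of MDPs

The first lemma expresses trajectory distances through local ones, with no dependence on the horizon. It is a discrete form of the classical bounds for Hellinger processes [JS03], and its upper bound is related to the chain rule of [Jay09].

**Lemma 4.** Let $F=E_P^\pi[1\wedge X_{PQ}]$. Then $F/4\le h_\pi^2(P,Q)\le16F$.

*Proof.* Write $x=x_{PQ}$, $X=X_{PQ}$, $p=P^\pi$ and $q=Q^\pi$. Define a model $R$ by $R_z=\sqrt{P_zQ_z}/(1-x(z))$, arbitrarily if $x(z)=1$. Then
$$\sqrt{p(\tau)q(\tau)}=R^\pi(\tau)\prod_{z\in\tau}(1-x(z)).\tag{3}$$
Hence $\sum\sqrt{pq}\,(1+X)\le E_R^\pi[e^{-X}(1+X)]\le1$, that is, $\sum\sqrt{pq}\,X\le h_\pi^2$. Since $p\le2\sqrt{pq}+(\sqrt p-\sqrt q)^2$, we get $F\le4h_\pi^2$.

For the other direction, interrupt the episode just before the transition from the first pair at which the running sum of $x$ exceeds $1/2$. Let $p',q'$ be the resulting laws, and let $u=h^2(p',q')$. Let $Y\le\frac12\wedge X$ be the sum of $x$ over the executed transitions.

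Identity (3) holds for interrupted trajectories too, and there $\prod(1-x)^{-1}\le1+2Y$. Using $\sqrt{ab}\le2a+\frac14(\sqrt a-\sqrt b)^2$,
$$u\le2\sum\sqrt{p'q'}\,Y\le4F+u/2,$$
so $u\le8F$. An interruption has $p$-probability at most $2F$. By the same inequality, interrupted trajectories contribute at most $4F+u/2\le8F$ to $\mathrm{aff}(p',q')$. Therefore $\mathrm{aff}(p,q)\ge1-u-8F\ge1-16F$. ∎

The next lemma takes a metric median, as in [HS16], separately at each pair.

**Lemma 5.** For every finitely supported distribution $\sigma$ on models, there is a model $M$ such that for all $\pi$,
$$E_{P\sim\sigma}h_\pi^2(P,M)\le512\,E_{P,Q\sim\sigma}h_\pi^2(P,Q).$$

*Proof.* For $P$ in the support, let $r_z(P)$ be the least $r$ with $\sigma\{Q:h(P_z,Q_z)\le r\}>1/2$. Let $M_z=P'_z$, where $P'$ minimizes $r_z$. Two sets of mass above $1/2$ intersect, so $h(P_z,M_z)\le2r_z(P)$. Also, $h(P_z,Q_z)\ge r_z(P)$ with probability at least $1/2$. Thus the indicator $I_z$ of the event $x_{PQ}(z)\ge x_{PM}(z)/4$ has mean at least $1/2$ over $Q$.

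Fix $P$ and a trajectory with $X_{PM}>0$. By concavity of $1\wedge\cdot$,
$$1\wedge X_{PQ}\ge\frac{1\wedge X_{PM}}4\cdot\frac{\sum_{z\in\tau}x_{PM}(z)I_z}{X_{PM}}.$$
Averaging over $Q$ gives $1\wedge X_{PM}\le8E_Q[1\wedge X_{PQ}]$. Take $E_P^\pi$, apply Lemma 4 to both sides, and average over $P$. ∎

The third lemma shows that a difference between two models is either visible under one fixed policy or carried by few pairs. The fixed policy is the logarithmic-barrier design used for exploration in [LYCF24].

**Lemma 6.** For every model $M$ there is a policy $\mu$ with the following property. If $\Delta(M,P)>\epsilon$ and $h_\mu^2(M,P)\le\epsilon^2/(1024K)$, then some policy $\pi$ and some set $T$ of at most $2K$ pairs satisfy
$$E_M^\pi\Big[1\wedge\sum_{z\in\tau\cap T}x_{MP}(z)\Big]\ge\frac{\epsilon^2}{128}.$$

*Proof.* Let $d^\nu(z)$ be the probability that policy $\nu$ visits $z$ in $M$. The vectors $d^\nu$ form a compact convex set. Let $\mu$ maximize $\sum_z\ln d^\mu(z)$, where the sum is over reachable pairs. First-order optimality gives
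$$\sum_zd^\nu(z)/d^\mu(z)\le D\quad\text{for all }\nu.\tag{4}$$

We first cap $x=x_{MP}$. Set $W=0$ at a win or a loss, and define backwards through the layers
$$W(z)=1\wedge\big(x(z)+E_{s'\sim M_z}W(s')\big),\qquad W(s)=\max_aW(s,a).$$
Let $y(z)=W(z)-E_{s'\sim M_z}W(s')$, so that $0\le y\le x$. Then $W$ is the optimal value function of $M$ with reward $y$. Let $\pi$ be a deterministic Markov policy attaining it.

Backward induction and Jensen's inequality give $E_M^\nu[1\wedge X_{MP}]\le W(z_0)$ for every $\nu$. Some $\nu$ has $h_\nu^2(M,P)\ge\epsilon^2/2$, so Lemma 4 yields
$$\sum_zd^\pi(z)y(z)=W(z_0)\ge\epsilon^2/32.$$

For a set $T$ of pairs, let $Y_T=\sum_{z\in\tau\cap T}y(z)$. Under any policy, the expected sum of $y$ from any point onward is at most $1$. Expanding the square gives $EY_T^2\le2EY_T$. Since $1\wedge a\ge a-a^2/4$,
$$E_M^\nu[1\wedge Y_T]\ge\tfrac12\sum_{z\in T}d^\nu(z)y(z)\quad\text{for all }\nu\text{ and }T.\tag{5}$$
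It therefore suffices to find $T$ with $|T|\le2K$ and $\sum_{z\notin T}d^\pi(z)y(z)\le\epsilon^2/64$.

If $K=S$, take $z_0$ and the $S$ pairs that $\pi$ chooses.

If $K=\sqrt{SA}$, let $\bar y=\sum_zd^\mu(z)y(z)$. By (5) and Lemma 4, $\bar y\le8h_\mu^2(M,P)$. Let $T=\{z:d^\mu(z)y(z)>\bar y/K\}$, so that $|T|\le K$. By (4), the other pairs contribute at most $D\bar y/K\le2K\bar y\le\epsilon^2/64$. ∎

The last lemma says that if several models together deviate substantially from $M$, then many of them are far from each other, or a few are very far.

**Lemma 7.** Let $\pi$ be a policy and let $M,Q_1,\dots,Q_p$ be models, with $1\le p<2^L$. Put
$$\Phi=E_M^\pi\Big[1\wedge\sum_{z\in\tau}\max_ix_{MQ_i}(z)\Big].$$
For some $1\le q\le p$, there are $q$ of the $Q_i$ that, together with $M$, have pairwise distances $h_\pi^2\ge\Phi/(22L^3q)$.

*Proof.* Set $Q_0=M$. Reorder the other models so that each $Q_i$ is the remaining one farthest from $\{Q_0,\dots,Q_{i-1}\}$ in $h_\pi$, and call this distance $s_i$. The $s_i$ are non-increasing, so $Q_0,\dots,Q_q$ are pairwise at least $s_q$ apart. We show that $\Phi\le22L^3\max_qqs_q^2$.

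For $2^l\le i<2^{l+1}$, let the parent of $Q_i$ be its nearest model among $Q_0,\dots,Q_{2^l-1}$. Their distance $e_i$ is at most $s_{2^l}$. This defines a tree of depth at most $L$, and
$$\sum_ie_i^2\le L\max_qqs_q^2.\tag{6}$$
Let $X_i=X_{PQ_i}$, where $P$ is the parent of $Q_i$. At each pair $z$, apply the triangle inequality and Cauchy–Schwarz along the path from the root. This gives
$$\Phi\le L\,E_M^\pi\Big[1\wedge\sum_iX_i\Big].\tag{7}$$

Let $f_i=1\wedge\sum_jX_j$, with the sum over the proper descendants of $i$, and let $a_i=E_{Q_i}^\pi f_i$. For a child $j$ of $i$, Lemma 4 and (1) give
$$E_{Q_i}^\pi[1\wedge X_j]\le4e_j^2,\qquad E_{Q_i}^\pi f_j\le(1+1/L)a_j+2(L+1)e_j^2.$$
Since $f_i$ is at most the sum of $(1\wedge X_j)+f_j$ over the children $j$,
$$a_i\le\sum_{j\text{ child of }i}\big((2L+6)e_j^2+(1+1/L)a_j\big).$$
Unrolling over at most $L$ levels gives $a_0\le22L\sum_je_j^2$. Combine this with (6) and (7). ∎

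## 5 A framework for learning by elimination

An experiment *$\eta$-splits* a finite set $V$ of models if every $U\subseteq V$ with $|V\setminus U|\le\eta|V|$ contains $k$ models that the experiment distinguishes.

A finite class $\mathcal M$ is *$(n_0,\eta)$-splittable* if every nonempty $V\subseteq\mathcal M$ either has at least $\eta|V|$ members in one $\epsilon$-ball, or is $\eta$-split by an experiment of length $n_0$.

**Theorem 8.** Let $\mathcal M$ be $(n_0,\eta)$-splittable, with $|\mathcal M|\ge2$. Suppose that each community's MDP is within $\Delta$-distance $\epsilon\wedge\frac1{8n_0}$ of $\mathcal M$. Set
$$R=2\lceil1+\eta^{-1}\ln|\mathcal M|\rceil,\qquad g=\big\lceil Ck\big(k\ln|\mathcal M|+\ln(R/\delta)\big)\big\rceil$$
for a large constant $C$. If $m\ge Rg$, then $n=n_0+O(k\epsilon^{-2}\log(m/\delta))$ suffices to give all community members $18\epsilon$-optimal policies with probability at least $1-\delta$.

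The algorithm uses two procedures. Each call takes a new group of $g$ users from a random partition of the population drawn at the start.

*Eliminate$(V,\mathcal E)$.* Fix sets $C_1,\dots,C_k$ for every $k$-tuple in $V$ that $\mathcal E$ distinguishes. Run $\mathcal E$ on each user in the group. While $V$ still contains such a tuple, delete from $V$ the member whose set $C_i$ holds the fewest transcripts.

*Tournament.* The input is $k$ models with pairwise $\Delta$-distances above $6\epsilon$. For any two of them, some policy and event give probabilities that differ by more than $6\epsilon$. A match plays this policy $O(\epsilon^{-2}\log k)$ times, and the model closer to the observed frequency wins. This is the Scheffé test [DL01]. Each user plays a knockout tournament of $k-1$ matches. The procedure returns the model that is champion least often.

**Algorithm 1.**

1. Set $V=\mathcal M$ and $\mathcal L=\emptyset$. While $V\ne\emptyset$:
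   - If an $\epsilon$-ball contains at least $\eta|V|$ members of $V$, remove them and add the ball's center to $\mathcal L$.
   - Otherwise call Eliminate with an experiment that $\eta$-splits $V$.
2. While $\mathcal L$ contains $k$ models pairwise more than $6\epsilon$ apart, call Tournament on them and delete the returned model. Then replace $\mathcal L$ by a maximal subset whose members are pairwise more than $6\epsilon$ apart.
3. Each user plays an optimal policy of each model in $\mathcal L$ for $O(\epsilon^{-2}\log(m/\delta))$ episodes, and keeps the policy that wins most often.

*Proof of Theorem 8.* Each iteration of Step 1 removes at least an $\eta$ fraction of $V$. For Eliminate, this holds because no distinguishable tuple survives. So Step 1 has at most $R/2$ iterations, and hence so does Step 2. Each user joins at most one call, and the final list has fewer than $k$ models. This gives the bound on $n$.

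Fix a community with MDP $P^*$, and let $P^\circ\in\mathcal M$ be the nearby model. By the Chernoff bound for sampling without replacement, each of the $R$ groups contains at least $3\gamma g/4$ community members, except with probability $Re^{-\Omega(\gamma g)}$.

Condition on the past and consider a call to Eliminate. The community members' transcripts are independent, and each has a law within total variation $1/8$ of $(P^\circ)^{\mathcal E}$. So for any tuple containing $P^\circ$, each member lands in the set of $P^\circ$ with probability at least $5/8$. Except with probability $|\mathcal M|^ke^{-\Omega(\gamma g)}$, at least half of the members do so, for all such tuples at once.

The set of $P^\circ$ then holds at least $3\gamma g/8>g/k$ transcripts, whatever the other users report. The emptiest of $k$ disjoint sets holds at most $g/k$. Thus $P^\circ$ is never eliminated, and Step 1 puts in $\mathcal L$ a model $P$ with $\Delta(P,P^*)\le2\epsilon$.

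For a community member, $P$ wins any match in which the observed frequency is accurate to within $\epsilon$. So whenever $P$ enters a tournament, it is that member's champion with probability at least $3/4$. The same count shows that $P$ is never deleted by a tournament.

The final list therefore contains a model within $8\epsilon$ of $P^*$, and its optimal policy is $16\epsilon$-optimal for $P^*$. By Hoeffding's inequality, Step 3 loses at most $2\epsilon$ more. A union bound over the calls, the users and the at most $1/\gamma$ communities completes the proof. ∎

## 6 Splitting tabular MDPs

We first try to separate random pairs of models. The tool is the square-root tempered posterior, familiar from density estimation [Zha06].

**Lemma 9.** Let $\rho$ be uniform on a finite set $V$ of models, and let $0<t<1$. At least one of the following holds.

(i) An experiment of length $\lceil t^{-1}\ln(16k^2)\rceil$ $\frac1{4k}$-splits $V$.

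(ii) Some distribution $\sigma$ on $V$ satisfies $\sigma(U)\le4k\sqrt{\rho(U)}$ for all $U\subseteq V$, and $E_{P,Q\sim\sigma}h_\pi^2(P,Q)<t$ for all $\pi$.

*Proof.* We build an experiment episode by episode. For a history $w$ of complete episodes, let $P(w)$ be its probability under $P$, and define
$$Z(w)=E_{P\sim\rho}\sqrt{P(w)},\qquad\sigma_w(P)=\rho(P)\sqrt{P(w)}/Z(w).$$
If $Z(w)=0$, stop. If some $\pi$ has $E_{P,Q\sim\sigma_w}h_\pi^2(P,Q)\ge t$, play it. Otherwise stop and call $w$ *stalled*. Stop in any case at the length given in (i).

Whenever an episode is played,
$$\sum_\tau Z(w\tau)^2=Z(w)^2E_{P,Q\sim\sigma_w}\mathrm{aff}(P^\pi,Q^\pi)\le(1-t)Z(w)^2.$$
So the histories of full length have $\sum Z(w)^2\le1/(16k^2)$.

Suppose that the stalled histories satisfy the same bound. Summing over all final transcripts,
$$E_{P,Q\sim\rho}\mathrm{aff}(P^{\mathcal E},Q^{\mathcal E})=\sum_wZ(w)^2\le\frac1{8k^2}.$$
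By Markov's inequality, $k$ independent draws from $\rho$ satisfy (2) with probability at least $1/2$. If $\rho(V\setminus U)\le1/(4k)$, they all lie in $U$ with probability at least $3/4$. This proves (i).

Otherwise, since $\sum_{w\text{ stalled}}E_\rho P(w)\le1$, some stalled $w$ has $E_\rho P(w)\le16k^2Z(w)^2$. By Cauchy–Schwarz,
$$\sigma_w(U)\le\sqrt{\rho(U)E_\rho P(w)}\,/Z(w)\le4k\sqrt{\rho(U)},$$
which proves (ii). ∎

The next theorem deals with the stalled case.

**Theorem 10.** Every finite class of tabular MDPs is $(n_0,\eta)$-splittable, with
$$n_0=O\left(\frac{(K+k)\log k\,\log^3(2K)}{\epsilon^2}\right),\qquad\eta=\frac1{(64kKD)^2}.$$

*Proof.* Set
$$L=\lceil\log_2(2K+1)\rceil,\quad\lambda=\frac{\epsilon^2}{128\cdot22L^3},\quad t=\frac{\lambda}{10^4(K+k)},\quad\xi=\frac1{16KD}.$$
Let $V$ have fewer than $\eta|V|$ members in every $\epsilon$-ball, and apply Lemma 9. In case (i) we are done. In case (ii), Lemma 5 gives a model $M$ with
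$$E_{P\sim\sigma}h_\pi^2(P,M)\le512t\quad\text{for all }\pi.\tag{8}$$
Any set of at most $\eta|V|$ models has $\sigma$-mass at most $4k\sqrt\eta=\xi$. In particular, the $\epsilon$-ball around $M$ has mass at most $1/4$. Call $U\subseteq V$ *large* if $\sigma(U)\ge1-\xi$. It suffices to find one experiment that distinguishes $k$ members of every large set.

**Claim.** For every $N\subseteq V$ with $\sigma(N)\ge3/4$, there are a policy $\pi$ and an integer $1\le q\le2K$ such that every large set contains $q$ members of $N$ that, together with $M$, have pairwise distances $h_\pi^2\ge\lambda/q$.

For $P\in N$ and a pair $z$, let
$$N(P,z)=\{Q\in N:x_{MQ}(z)\ge x_{MP}(z)\}.$$
Call $P$ *extreme at $z$* if $\sigma(N(P,z))\le1/(8D)$. All models extreme at $z$ lie in $N(P',z)$, where $P'$ is the one among them with the least $x_{MP'}(z)$. So the models that are extreme at some pair have total mass at most $1/8$.

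Let $\mu$ be the policy that Lemma 6 assigns to $M$. By (8) and Markov's inequality, the models with $h_\mu^2(M,P)>\epsilon^2/(1024K)$ have mass at most $1/8$. Since $3/4>1/4+1/8+1/8$, some $P\in N$ is nowhere extreme and satisfies both hypotheses of Lemma 6. Let $\pi$ and $T$ be as in that lemma.

Suppose the claim fails for this $\pi$. Then for each $q\le|T|$ some large set $U_q$ violates it. The intersection $U$ of these sets misses mass at most $2K\xi=1/(8D)$. So for each $z\in T$ we can pick a model in $U\cap N(P,z)$. For these $|T|$ models, the quantity $\Phi$ of Lemma 7 is at least $\epsilon^2/128$. For some $q$, that lemma finds $q$ of them that, together with $M$, have pairwise distances $h_\pi^2\ge\lambda/q$. They lie in $U_q\cap N$, a contradiction. This proves the claim.

We now apply the claim repeatedly, starting with $N_1=V$. Given $N_i$, obtain $\pi_i$ and $q_i$, and set
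$$r_i=\sqrt{\lambda/q_i},\qquad N_{i+1}=\{P\in N_i:h_{\pi_i}(P,M)\le r_i/2\}.$$
Stop as soon as $\sum_iq_i\ge k$. By (8), stage $i$ removes mass at most $2048\,tq_i/\lambda$. Before the last stage the total removed is at most $2048\,tk/\lambda<1/4$, so the claim always applies. At the end $\sum_iq_i<k+2K$.

The experiment plays each $\pi_i$ for $\lceil4\ln(4k)/r_i^2\rceil$ episodes. Its length is $O((k+K)\log k/\lambda)$, as required.

Given a large set, select from it the $q_i$ members of $N_i$ promised at each stage $i$. Two models from stage $i$ are at least $r_i$ apart under $\pi_i$. A model from stage $i$ is also at least $r_i$ from $M$ under $\pi_i$, while any model from a later stage is within $r_i/2$ of $M$. Thus any two selected models are at least $r_i/2$ apart under some $\pi_i$, and their transcripts have affinity at most $1/(4k)$. Any $k$ of them satisfy (2). ∎

*Proof of Theorem 1.* Let $n_0\ge1/\epsilon$ be the length of the experiments, which does not depend on the class. Let $\mathcal M$ consist of the MDPs whose probabilities are multiples of $1/G$, where $G=8n_0(H+1)(S+2)$. Rounding changes each $P_z$ by at most $(S+2)/G$ in total variation. So every MDP is within $\Delta$-distance $1/(8n_0)$ of $\mathcal M$, and $\ln|\mathcal M|=O(S^2A\log G)$.

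If $\kappa=K+1/\gamma$, apply Theorems 8 and 10 with $\epsilon/18$ in place of $\epsilon$.

If $\kappa=A^H$, let $\nu$ be the uniform policy. Any policy gives the actions along a trajectory at most $A^H$ times their probability under $\nu$, so $h_\pi^2\le A^Hh_\nu^2$. By (2), $n_0=\lceil2A^H\ln(4k)/\epsilon^2\rceil$ episodes of $\nu$ distinguish any $k$ models that are pairwise more than $\epsilon$ apart.

Call Eliminate once on $\mathcal M$ with this experiment. Keep a maximal set of survivors that are pairwise more than $\epsilon$ apart. It has fewer than $k$ members and, as in Theorem 8, contains a model within $2\epsilon$ of each community's MDP. Each user then evaluates the optimal policies of these models by importance weighting from its own episodes of $\nu$. The terms have range and variance at most $A^H$, so by Bernstein's inequality $O(A^H\epsilon^{-2}\log(m/\delta))$ episodes give accuracy $\epsilon$. The best of these policies is $6\epsilon$-optimal, and we rescale $\epsilon$. ∎

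## 7 Splitting low-rank MDPs

A median of low-rank models need not have low rank. We instead use the decoupling argument of [RVR16], applied to squared Hellinger distances. Let
$$\omega=\frac{\epsilon^2}{1024A(H+1)\sqrt d}.$$

**Lemma 11.** Let $V$ be a finite set of rank-$d$ models with at most half of its members in any $\epsilon$-ball. For independent uniform $P,Q\in V$, some policy $\mu$ satisfies $\Pr[h_\mu^2(P,Q)\ge\omega/2]\ge3\omega^2/4$.

*Proof.* For $i=(Q,Q')\in V^2$, let $\pi_i$ attain $\Delta(Q,Q')$. Let $\pi_i^l$ follow $\pi_i$ before layer $l$ and act uniformly from layer $l$ on.

Fix $P$ and put $x_i=x_{PQ}+x_{PQ'}$. For $0\le l\le H$, let $G_l(i,j)$ be the expectation of $x_j$ at the pair visited in layer $l$, under model $P$ and policy $\pi_i^l$. Here layer $0$ consists of $z_0$, and an episode that has ended contributes zero. The vectors of state-visit probabilities at layer $l$ span a space of dimension at most $d$, so the matrix $G_l$ has rank at most $d$.

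The triangle inequality gives $h_{\pi_i}^2(P,Q)+h_{\pi_i}^2(P,Q')\ge\Delta(Q,Q')^2/4$. Replacing an action by a uniform one loses a factor of at most $A$. So by Lemma 4,
$$A\sum_lG_l(i,i)\ge\Delta(Q,Q')^2/64 .$$
Let $i,j,l$ be independent and uniform. Since $\Delta(Q,Q')>\epsilon$ with probability at least $1/2$, we get $E\,G_l(i,i)\ge8\omega\sqrt d$. The trace of a rank-$d$ matrix is at most $\sqrt d$ times its Frobenius norm. With Jensen's inequality over $l$, this gives $E\,G_l(i,j)^2\ge64\omega^2$.

For $j=(Q,Q')$ and $\mu=\pi_i^l$, Lemma 4 also gives $G_l(i,j)\le4h_\mu^2(P,Q)+4h_\mu^2(P,Q')$. Hence $E_{i,l,Q}\,h_\mu^4(P,Q)\ge\omega^2$.

The policies $\pi_i^l$ do not depend on $P$. Averaging over $P$ therefore yields one $\mu$ with $E_{P,Q}h_\mu^4(P,Q)\ge\omega^2$. The lemma follows because $h\le1$. ∎

We also use the Le Cam–Birgé test [LeC86]: if two convex sets of distributions are at Hellinger distance at least $r$, some test on $N$ independent samples errs with probability at most $(1-r^2)^N$ under every member of either set. Hellinger balls are convex.

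*Proof of Theorem 3(a).* Put $r=\sqrt{\omega/2}$, $b=\omega^2/8$ and $\eta=b(b/k)^{\log_2k}$. We show that $\mathcal M$ is $(O(\omega^{-1}\log^2k),\eta)$-splittable. Theorem 8 then gives the result.

Given $V$, we grow a binary tree of subsets with root $V$ and depth $\log_2k$. Each child will contain at least a $b/k$ fraction of its parent, so every node has at least $\eta|V|/b$ members.

Consider a node $V'$. If an $\epsilon$-ball contains more than half of $V'$, it contains at least $\eta|V|$ models and we are done. Otherwise take $\mu$ from Lemma 11. If every subset missing at most $b|V'|$ members of $V'$ contains $k$ models pairwise more than $r/10$ apart in $h_\mu$, then by (2) the experiment that plays $\mu$ for $O(\omega^{-1}\log k)$ episodes $\eta$-splits $V$, and again we are done.

In the remaining case, all but a $b$ fraction of $V'$ can be partitioned into fewer than $k$ cells, each inside an $h_\mu$-ball of radius $r/10$. Discard the uncovered part and the cells with fewer than $b|V'|/k$ members. A random pair meets the discarded part with probability at most $4b<3\omega^2/4$. So two retained models are at least $r$ apart.

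The cells of these two models become the children of $V'$. Their balls are at least $0.6r$ apart, so $O(\omega^{-1}\log k)$ episodes of $\mu$ tell the children apart with error at most $1/(4k)$.

If the tree is completed, consider the experiment that descends it using these tests. Under any model in a leaf, it reaches that leaf with probability at least $3/4$. A subset missing at most $\eta|V|$ models meets all $k$ leaves, so this experiment $\eta$-splits $V$. ∎

## A Proofs of the lower bounds

Set $\zeta=8\epsilon$. We use deterministic $A$-ary trees whose *leaves* are $B\ge2$ state-action pairs, and in which unused actions lose. Such a tree needs $\lceil\log_AB\rceil$ layers and at most $1+4B/A$ states.

### A.1 The cost of hidden contexts

The construction extends the contextual-bandit lower bound of [KECM22]. Dishonest users make the whole population look like pure noise. We first show that no user often plays a hidden choice by luck.

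**Lemma 12.** In each of at most $N$ rounds, a fresh uniform context $i\in[\ell B]$ appears, and then at most one choice in $[B]$ is made. Let $\theta\in[B]^{\ell B}$ be uniform and independent of this process. Except with probability $(\ell B+1)e^{-\ell}$, the choice equals $\theta_i$ in at most $4N/B+\ell^2$ rounds.

*Proof.* Consider a sum of independent variables in $[0,w]$ whose total mean is at most $a$. By the Chernoff bound, it exceeds $2a+w\ell$ with probability at most $e^{-\ell}$. So except with probability $\ell Be^{-\ell}$, each context appears at most $w=2N/(\ell B)+\ell$ times.

Given such a process, the numbers of matches in different contexts are independent, lie in $[0,w]$, and have total mean at most $N/B$. Apply the bound again. ∎

**The instance.** The start state is uniform over $\ell B$ contexts, each the root of a tree with $B$ leaves. In $P_0$, every leaf wins with probability $1/2$. In $P_\theta$, leaf $\theta_i$ of context $i$ instead wins with probability $1/2+\zeta$. Call an episode that ends at such a leaf a *hit*. An $\epsilon$-optimal policy for $P_\theta$ hits with probability at least $7/8$. Let $\theta$ be uniform, and suppose that $n\le c'B/(\ell\epsilon^2)$ for a small constant $c'$.

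**The null world.** Let all users follow $P_0$. The policy given to user 1 is independent of $\theta$, so its expected hit probability is at most $1/2$. It is therefore $\epsilon$-optimal for $P_\theta$ with probability at most $4/7$.

For one user's history $w$, let $p_0(w)$ and $p_\theta(w)$ be the products of its transition probabilities under the two models. Their ratio $p_\theta/p_0$ is at most $e^{2\zeta J}$, where $J$ is the number of wins minus losses among the hits.

By Lemma 12, the user has at most $N^*=4n/B+\ell^2$ hits, except with the probability stated there. Given $\theta$, the outcomes of successive hits are fair coin tosses. By the maximal Hoeffding inequality, $J$ stays below $\sqrt{2N^*\ell}$ over the first $N^*$ hits, except with probability $e^{-\ell}$.

Put $\beta=1/40$. Call the whole interaction *quiet* if $p_\theta/p_0\le1+\beta/2$ for all users at all times. By the bounds on $n$ and $\epsilon$ and a union bound over users, it is quiet with probability at least $0.99$.

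**The real world.** Make each user dishonest independently with probability $\beta$, and let the honest users follow $P_\theta$. Define
$$\tilde p(w)=\frac{p_0(w)-(1-\beta)p_\theta(w)}{\beta}.$$
As long as its ratio $p_\theta/p_0$ has not exceeded $1+\beta/2$, a dishonest user extends its history from $w$ to $w'$ with probability $\tilde p(w')/\tilde p(w)$. Afterwards it answers arbitrarily. These are valid probabilities, because one more step keeps the ratio below $1/(1-\beta)$.

Average over who is dishonest. A quiet transcript then has probability equal to the learner's own factors times
$$\prod_u\big((1-\beta)p_\theta(w_u)+\beta\tilde p(w_u)\big)=\prod_up_0(w_u),$$
where $w_u$ is the history of user $u$. This is its probability in the null world.

By Markov's inequality, user 1 and at least half of all users are honest except with probability $3\beta$. So with probability at least $3/7-0.01-3\beta>1/4$, user 1 belongs to a community and receives a policy that is not $\epsilon$-optimal. Some fixed $\theta$ and fixed community containing user 1 therefore give failure probability above $1/4$.

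**Tabular parameters.** Take $B=\lfloor\min(A^H,K)/(3\ell)\rfloor$. The instance has at most $H$ layers and at most $\ell B(1+4B/A)\le S$ states. Hence success requires
$$n=\Omega\left(\frac{\min(A^H,K)}{\ell^2\epsilon^2}\right).\tag{9}$$
If this $B$ is below 2, use one context with two leaves and $N^*=n$. That gives $n=\Omega(1/(\ell\epsilon^2))$, which implies (9).

**Low-rank parameters.** Take $B=\lfloor\sqrt{d/\ell}\rfloor$ and add one layer. Leaf $j$ of context $i$ now leads to a state $(i,j,o)$, with $o$ uniform in $[\ell A]$. There, action $a$ wins with probability $1/2+\zeta$ if $j=\theta_i$ and $a=\theta'_o$, and with probability $1/2$ otherwise. The second hidden parameter $\theta'\in[A]^{\ell A}$ is uniform. These models have rank at most $\ell B^2\le d$, and the logarithm of their number is polynomial in $d,A,\ell$.

Apply Lemma 12 to all episodes, and then again to those with $j=\theta_i$. This gives $N^*\le16n/(AB)+3\ell^2$. The argument above, with $AB$ in place of $B$, shows that success requires
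$$n=\Omega\left(\frac{A\sqrt d}{\ell^2\epsilon^2}\right).\tag{10}$$
If $B<2$, omit the trees and start at $o$. That gives $n=\Omega(A/(\ell\epsilon^2))$, which implies (10).

### A.2 The cost of a small community

Use a single tree with $B=\lfloor\min(A^H,1/\gamma)/20\rfloor$ leaves. If $B<2$, then (9) or (10) already suffices. The tree has at most $S$ states when $\gamma\ge1/(SA)$, and rank at most $d$ when $\gamma\ge1/d$.

Give every user an independent uniform special leaf that wins with probability $1/2+\zeta$. The other leaves win with probability $1/2$, and all users are honest. The number of users with the same MDP as user 1 is $N=1+\mathrm{Bin}(m-1,1/B)$, and $E[1/N]\le B/m$. So user 1 is in a community except with probability $\gamma B\le1/20$.

The other users are independent of the special leaf of user 1, so the standard bandit argument [ACFS02] applies. Let $n_j$ be the expected number of visits of user 1 to leaf $j$ when that user has no special leaf. The KL divergence from this law of the interaction to the law with special leaf $j$ is at most $4\zeta^2n_j$, and $\sum_jn_j\le n$.

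No policy is $\epsilon$-optimal for two different special leaves. By Pinsker's inequality, user 1 therefore succeeds with average probability at most $1/B+\sqrt{2\zeta^2n/B}$. This is at most $0.6$ unless
$$n=\Omega\big(\min(A^H,1/\gamma)/\epsilon^2\big).\tag{11}$$
Below this threshold, user 1 is in a community and fails with probability at least $0.35$.

Theorem 2 follows from (9) and (11), since $\kappa\le\min(A^H,K)+\min(A^H,1/\gamma)$. Theorem 3(b) follows from (10) and (11), since there $A^H\ge d\ge1/\gamma$. ∎
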